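# Square-Root Dynamic Regret under Recurrent Low-Rank Drift in Communicating MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning without resets in an obliviously changing MDP with $S$ states, $A$ actions, variation budget $B$, and diameter at most $D$ at every step. We assume that rewards and transitions move in a space of dimension $K$ and obey a common linear recurrence of order $q$. The base MDP, the directions of drift and the recurrence are all unknown. Given only $T$ and the bounds $D,B,K,q$, our algorithm **SecretAudit** has expected dynamic regret

$$\widetilde O\Big(KDS\sqrt{AT\,q\,(q+KDB)}+D^3S^2A(1+KDB)\Big).$$

No frequency separation, minimum amplitude or mixing condition is needed. For fixed $K,q,D,B$, the leading term is $S\sqrt{AT}$, the rate of UCRL2 in a stationary MDP. For fixed $S,A,D,K,q$, the rate $\sqrt{(1+B)T}$ is optimal up to logarithms.

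Both parts of the assumption matter. Low rank alone leaves the known $T^{2/3}$ lower bound in force. If each action instead has its own recurrence of polylogarithmic order, we prove a lower bound of order $A^{3/4-\eta}\sqrt T$, up to a logarithm, for every $\eta>0$. It holds for bandits with $B\le1$, for infinitely many $A$ and all $T\ge A^5$. Our algorithm enumerates $T^{O(Kq)}$ candidates, so it is not efficient when $Kq$ is large.

## 1 Introduction

With only a variation budget $B$, the optimal dynamic regret in a changing MDP is of order $B^{1/3}T^{2/3}$ [6, 22]. Many environments have more structure. A few hidden factors, such as trends and seasons, move all state–action pairs together.

Dam [10] proposed that such low-rank drift should make learning about as cheap as in a stationary MDP. For bounded budgets and episodes of length at most $\sqrt T$, the bound stated there is $\widetilde O(DS\sqrt{AT}+D\sqrt{KT})$. Low rank alone cannot give this bound. Every two-armed bandit has constant rank and satisfies the assumption of [10], yet such bandits force regret $\Omega(T^{2/3})$ at $B=1$ [6].

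The algorithm of [10] contains a second idea that its theorem does not assume: it extrapolates the factors by autoregression. We ask whether the stationary rate is attainable when the factors do follow an unknown noise-free autoregression.

Our contributions:

1. **The rate of UCRL2 under drift.** The answer is yes, up to factors polynomial in $K,q,D,B$ and a lower-order term (Corollary 1). The same holds for any known class of bounded factor paths with small metric entropy and variation (Theorem 1).
2. **A separation caused by rank.** Recurrences that are not shared cost almost a factor $A^{1/4}$ more (Theorem 2).
3. **Audits in a secret order.** A wrong forecast can hide by spreading its error over many pairs. Auditing the pairs with harmonic weights, in a fixed random order, reduces the error that can stay hidden by a factor of about $SA$ (Lemma 6).
4. **Planning with a wrong model.** One number controls both the regret caused by an inaccurate model and the rate at which cheap probes expose its errors (Lemma 3).

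**Notation.** Let $\mathcal X=\mathcal S\times\mathcal A$, $X=SA$ and $\iota=\log(2SAKT)$. The notation $\widetilde O$ hides powers of $\iota$. The letter $C$ denotes sufficiently large absolute constants.

**Related Work.** Without structure, Cheung et al. [9] obtain $B^{1/4}T^{3/4}$, and Wei and Luo [22] obtain $B^{1/3}T^{2/3}$. Square-root regret is known for bandits and MDPs with integer periods [2, 8], with bounds that grow with the period. A recurrence may have a very long period, or none. Zhang et al. [23] assume externally supplied forecasts with uniform accuracy. Khosravi and Huo [19] track a changing subspace in linear bandits, with a $T^{2/3}$ term. Signals with an unknown recurrence were studied in denoising by Juditsky and Nemirovski [18].

The closest general tools treat time as a context and reduce to online regression, in bandits [13] and episodic MDPs [20]. Their regret scales as $\sqrt{SAT}$ times the square root of the number of parameters. Our model has about $KS^2A$ free loadings, so those tools give $S^{3/2}A\sqrt{KT}$ at best, and they use resets. For fixed $K,q,D,B$, we gain a factor $\sqrt{SA}$. This is an improvement even for bandits.

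We borrow halving [21], barycentric spanners [4], self-normalized bounds [1], metric medians [16], R-max exploration [7], and the description-length argument of adaptive data analysis [12]. Randomized re-exploration appears in [3, 22]. Our harmonic weights are a relative of Levin's work-investment strategy [15]. The lower bound uses Behrend's spheres [5], as do matching vector codes [11].

## 2 Problem set-up

**MDP sequence.** At time $t$, the pair $x=(s,a)$ has parameter
$$\theta_t(x)=\big(r_t(x),P_t(\cdot|x)\big)\in\mathcal Y:=[0,1]\times\{\text{distributions on }\mathcal S\}.$$
The sequence is fixed before play. Each MDP is communicating, with diameter at most an integer $D\ge1$.

**Variation budget.** We assume $\sum_{t<T}\max_x\|\theta_{t+1}(x)-\theta_t(x)\|_1\le B$. In the notation of [10], one may take $B=B_r+B_p$.

**Learning protocol.** The learner plays $x_t=(s_t,a_t)$. It observes a Bernoulli reward and an independently drawn next state. Rewards in $[0,1]$ can be randomly rounded to fit this protocol. We encode the observation as $y_t\in\mathcal Y$, so that its conditional mean is $\theta_t(x_t)$.

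**Dynamic regret.** With $\rho_t^*$ the optimal average reward of the MDP at time $t$, set
$$\mathrm{DynReg}_T=\sum_{t=1}^T\big(\rho_t^*-r_t(x_t)\big).$$

We use the standard fact [17] that each MDP has a bias $h_t^*:\mathcal S\to[0,D]$ satisfying $\rho_t^*+h_t^*(s)=\max_a\{r_t(s,a)+P_th_t^*(s,a)\}$. It implies $|\rho_t^*-\rho_{t'}^*|\le D\max_x\|\theta_t(x)-\theta_{t'}(x)\|_1$.

## 3 Structured variation model

**Assumption 1 (Recurrent low-rank drift).** The coordinates of $\theta_t$, viewed as sequences in $t$, span a space of dimension at most $K$. There are unknown reals $c_1,\dots,c_q$ such that
$$\theta_t=c_1\theta_{t-1}+\dots+c_q\theta_{t-q}$$
for all but at most $q$ of the times $q<t\le T$.

We may take $q\le T$ and $K\le2q$.

**Examples.**

- A stationary MDP has $K=q=1$.
- Polynomial trends, exponentials and sinusoids with arbitrary real frequencies are allowed, as are their sums and products.
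- Take the model of [10] with $K_0$ factors and no shocks. Let its time weights obey noise-free autoregressions of order $p$, and let the same factors drive the rewards. Then $K=K_0+1$ and $q=K_0p+1$ suffice.
- Adding $J$ abrupt shocks replaces $(K,q)$ by at most $(K+J,(J+1)q)$.

The analysis uses only the following more general condition.

**Assumption 2 (Factor class).** The learner knows a class $\Phi$ of paths $\phi:[T]\to[-2,2]^K$, each satisfying $\sum_t\|\phi_{t+1}-\phi_t\|_1\le V$. For an unknown $\phi^\star\in\Phi$,
$$\theta_t(x)=\Theta_x\phi_t^\star .$$
The loadings $\Theta_x$ are unknown matrices whose columns have $\ell_1$ norm at most one.

Fix a finite $1/T$-net $\Phi_0\subseteq\Phi$ for the distance $\max_t\|\phi_t-\phi'_t\|_1$. Let $\phi^\circ\in\Phi_0$ be nearest to $\phi^\star$, and put $L=K+\log|\Phi_0|$. The variation of the MDP sequence is at most $V$.

**Lemma 1 (Entropy of recurrences).** Assumption 1 implies Assumption 2 with $V=KB$ and $L=O(Kq\log(2KT))$.

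## 4 Navigation and planning

### 4.1 A coarse model

A *survey* estimates the kernel from scratch. Let $k_0=\lceil CD^2S\iota\rceil$, and call a pair known once it has $k_0$ samples. The survey has $8Xk_0$ rounds of $2D+1$ steps. In each round, it maximizes the empirical probability of playing a pair that is not yet known. The first $k_0$ samples of each pair define the *coarse model*. Any missing rows are arbitrary.

To *navigate* to a state, the learner repeatedly runs the $2D$-step policy most likely to reach it in the coarse model, and stops on arrival. Navigation *fails* if it has not arrived after $\tau=2D\lceil C\iota\rceil$ steps. Each failure triggers a new survey.

**Lemma 2 (Navigation).** The expected number of failures is at most $20DV+1$.

### 4.2 Planning with a wrong model

Let $\kappa=2\tau$. For $x=(\bar s,a)$, write $j(s,x)=\mathbf 1\{\bar s\ne s\}$. Given a nominal model $\hat\theta=(\hat r,\hat P)$ and a bonus $u:\mathcal X\to[0,\infty)$, solve
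$$g+h(s)=\max_{x\in\mathcal X}\big\{\hat r(x)+u(x)-\kappa j(s,x)+\hat Ph(x)\big\},\qquad 0\le h\le\kappa. \tag{1}$$
A solution exists. The discounted versions of (1) have value span at most $\kappa$, so we can take a subsequential vanishing-discount limit.

A *run* of this plan repeatedly picks a maximizer $x$, navigates to its state if necessary, and plays it. These plays are the *planned steps*. Throughout, ties are broken by fixed rules.

Apart from surveys, time is divided into blocks of $3n$ steps. Let $v_b$ be the variation of the MDP sequence within block $b$, and let $\theta_b$ be the true model at its first step. Set
$$\gamma=3\sqrt{S+1},\qquad \alpha_b=\kappa(1+3n\gamma v_b).$$

**Lemma 3 (Regret and yield of a plan).** There is a distribution $\mu_b$ on $\mathcal X$, depending only on $\theta_b$ and the nominal model $\hat\theta_b$, with the following property. Put
$$\Delta_b=\kappa\sum_x\mu_b(x)\|\hat\theta_b(x)-\theta_b(x)\|_1,\qquad \bar\Delta_b=\min\{\Delta_b,\tfrac12\}.$$
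Consider a run with any bonus $u$, ending at a stopping time inside block $b$ and no later than its first navigation failure. Let $\ell$ be its length and $U$ the total bonus of its planned steps. Conditionally on the history at its start:

(a) its expected regret is at most $18n\bar\Delta_b+2\mathbb EU+4\alpha_b$;

(b) if $\langle\mu_b,u\rangle\ge4\Delta_b$, then $\bar\Delta_b\,\mathbb E\ell\le\mathbb EU+3\alpha_b$.

## 5 Factor forecasting and refutation

The learner keeps a set $\mathcal C\subseteq\Phi_0$ of candidates and two separate data sets. Training samples produce forecasts. Audit samples are used only to refute candidates.

### 5.1 Claims and their median

Each training sample has a time stamp, specified in Section 6. For candidate $\phi$ and pair $x$, sum over the earlier training samples $y$ of $x$, with stamps $t$, to form
$$\Sigma=I+\sum\phi_t\phi_t^\top,\qquad \hat\Theta=\Big(\sum y\phi_t^\top\Big)\Sigma^{-1}.$$
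Let $t^*$ minimize $\|\phi_t\|_{\Sigma^{-1}}$ over block $b$. Let $v_b^\phi$ be the $\ell_1$ variation of $\phi$ within that block.

The *claim* $\mathcal B_b^\phi(x)$ is a Euclidean ball. Its center is the projection of $\hat\Theta\phi_{t^*}$ onto $\mathcal Y$, and its radius is
$$w_b^\phi(x)=\min\Big\{2,\ \sqrt{\beta_0}\,\|\phi_{t^*}\|_{\Sigma^{-1}}+v_b^\phi+1/T\Big\},\qquad \beta_0=C(K\iota+\tau V).$$

Let $w_b(x)$ be a median of these radii over $\mathcal C$. Call a candidate *confident* if its radius is at most $w_b(x)$. The nominal parameter $\hat\theta_b(x)$ is the confident center that needs the smallest ball around it to contain more than half of the confident centers.

For the analysis, define the *excess error*
$$\epsilon_b(x)=\Big(\tfrac13\|\hat\theta_b(x)-\theta_b(x)\|_2-w_b(x)-v_b\Big)_+\le1 .$$
It satisfies
$$\|\hat\theta_b(x)-\theta_b(x)\|_1\le\gamma\big(w_b(x)+v_b+\epsilon_b(x)\big). \tag{2}$$

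### 5.2 Refutation

Blocks are grouped into epochs. Consider the audit samples $y_i$ of a pair $x$ in the current epoch, taken at times $t_i$ in blocks $b_i$. Minimize
$$\sum_i\|y_i-\Theta\psi_{t_i}\|_2^2+\|\Theta\|_F^2$$
over $\psi\in\Phi_0$ and $\Theta$, and call the fitted values $\tilde\theta_i$. Candidate $\phi$ is *refuted* if, for some $x$,
$$\sum_i\operatorname{dist}\big(\tilde\theta_i,\mathcal B^\phi_{b_i}(x)\big)^2>\beta_1:=CL\iota .$$

**Lemma 4 (Refutation).** With probability $1-O(1/T)$, the following hold at all times. The candidate $\phi^\circ$ is not refuted. If $\sum_i\epsilon_{b_i}(x)^2>32\beta_1$ for some $x$, then at least one eighth of $\mathcal C$ is refuted.

## 6 The SecretAudit algorithm

Fix a state $s_\circ$ and set
$$n=\Big\lceil\sqrt{T\big/\big(S^2AL(L+DV)\big)}\Big\rceil.$$
We assume $n>\tau$. Otherwise the bound of Theorem 1 exceeds $T$.

**Algorithm 1 (SecretAudit).** Set $\mathcal C=\Phi_0$ and perform a survey. At the start of each epoch, discard the audit samples and draw a uniformly random bijection $\sigma:\mathcal X\to[X]$. In each block $b$, starting at time $t_b$:

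1. **Forecast.** Compute $\hat\theta_b$ and $w_b$. Draw a target $x$ with probability proportional to $1/\sigma(x)$. Independently draw a quota $k$ uniformly from the powers of two in $[1,n]$.
2. **Train.** Navigate to $s_\circ$. Then run the plan with bonus $8\kappa\gamma w_b$ for exactly $n$ steps, indexed $0,\dots,n-1$. Store each planned step $i$ as a training sample with stamp $t_b+i$.
3. **Audit.** If $k=1$, navigate to $x$ and play it. Otherwise run the plan with bonus $(\kappa/k)\mathbf 1_x$ until it has made $k$ planned plays of $x$ or used $n$ steps. Store these plays of $x$ as audit samples.
4. **Exploit.** Run the plan with zero bonus for the rest of the block.
5. **Update.** If at least one eighth of $\mathcal C$ is refuted, delete those candidates and begin a new epoch. Otherwise delete nothing.

After a navigation failure, act arbitrarily until the block ends, perform a survey, and begin a new epoch. Also act arbitrarily if $\mathcal C$ is empty or fewer than $3n$ steps remain.

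The stamps deliberately ignore the time spent reaching $s_\circ$. That time depends on the previous audit, so it could reveal $\sigma$ to the forecasts. The *transcript* of a training run is its sequence of states, actions and rewards, without clock times.

## 7 Regret analysis

Let $W_b$ be the sum of $w_b$ over the training samples of block $b$.

**Lemma 5 (Total width).** $\displaystyle\sum_bW_b=\widetilde O\Big(\sqrt{(K+DV)XKLT}+nL(XK+V)\Big)$.

Call a family of quotas $k_b(x)$ and masses $m_b(x)\in[0,1]$ *auditable* if:

- they are determined by the history before the epoch's draw of $\sigma$, the earlier training transcripts, and the true MD​Ps;
- $m_b(x)\le k_b(x)\epsilon_b(x)^2$;
- whenever $m_b(x)>0$, the quota $k_b(x)$ is a power of two in $[1,n]$. Moreover, given the past and the draw $(x,k_b(x))$, with probability at least $1/2$ the audit fills its quota or a navigation in the block fails.

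**Lemma 6 (Little error stays hidden).** Every auditable family satisfies
$$\mathbb E\sum_{b,x}m_b(x)=\widetilde O\big(XL(L+DV)\big).$$

This is the central estimate. Under uniform audits, each pair could accumulate mass of order $X\beta_1$ unnoticed, for a total of $X^2\beta_1$ per epoch. Under harmonic audits, pair $x$ can accumulate only about $\sigma(x)\beta_1$. Masses that do not depend on $\sigma$ are unlikely to respect all these limits unless their total is about $X\beta_1$ or less. Without resets, the masses do depend on $\sigma$. We show that this dependence can be described with $\widetilde O(DV)$ bits in expectation.

**Lemma 7 (Per-block regret).** There is an auditable family for which, given the past, the expected regret of block $b$ is at most
$$C\Big(\alpha_b+\kappa\gamma\,\mathbb EW_b+n\Pr(\text{a navigation fails in }b)+n\kappa\gamma^2\sum_xm_b(x)\Big).$$

**Theorem 1 (Main regret bound).** Under Assumption 2, with $T,D,V$ and $\Phi_0$ known, SecretAudit satisfies
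$$\mathbb E\,\mathrm{DynReg}_T=\widetilde O\Big(DS\sqrt{AT\,L\,(L+K^2+KDV)}+D^3S^2A(1+DV)\Big).$$

Substituting Lemma 1 gives the announced bound.

**Corollary 1 (Unknown recurrences).** Under Assumption 1, with $T,D,B,K,q$ known,
$$\mathbb E\,\mathrm{DynReg}_T=\widetilde O\Big(KDS\sqrt{AT\,q\,(q+KDB)}+D^3S^2A(1+KDB)\Big).$$

### 7.1 Interpretation and tightness

The factor $\sqrt{AT}$ is already necessary in stationary problems [17]. The factor $\sqrt B$ is necessary too.

**Proposition 1 (Cost of following the benchmark).** For $T\ge2$ and $1\le B\le T$, there is an instance of Assumption 1 with $S=A=K=2$, $D=1$ and $q=3$ on which every learner has regret at least $\sqrt{BT}/C-1$. This holds even if the learner knows the instance.

For fixed $S,A,K\ge2$, $D\ge1$ and $q\ge3$, the minimax rate for $B\le T$ is therefore $\sqrt{(1+B)T}$, up to logarithms.

The next theorem shows that the dependence on $A$ in Corollary 1 requires the recurrence to be shared.

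**Theorem 2 (Unshared recurrences are harder).** For every $\eta>0$, there are a constant $C_\eta$ and infinitely many $A$ with the following property. For every $T\ge A^5$ and every learner, there is an $A$-armed Bernoulli bandit with $B\le1$ such that:

- each arm's mean obeys its own linear recurrence of order at most $(\log T)^{C_\eta}$;
- $\mathbb E\,\mathrm{DynReg}_T\ge A^{3/4-\eta}\sqrt T/\log T$.

With a common recurrence of that order, Corollary 1 gives $\sqrt{AT}\,\mathrm{polylog}\,T$. At $T=A^5$, the two rates differ by $A^{1/4-\eta-o(1)}$.

## 8 Discussion

Recurrence and low rank do different jobs. Recurrence makes the drift forecastable, which lowers the exponent of $T$ from $2/3$ to $1/2$. Low rank lets evidence from one pair eliminate candidates for all pairs, which keeps the dependence on $A$ at its stationary value. Together they give a provable form of the guarantee sought in [10].

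# APPENDICES — Detailed Proofs

## A Entropy: proof of Lemma 1

Consider the finite family of sequences $t\mapsto\langle z,\theta_t(x)\rangle$, with $x\in\mathcal X$ and $z\in\{\pm1\}^{S+1}$. Each is bounded by $2$, has variation at most $B$, and obeys the recurrence outside the exceptional times.

Choose from this family a basis of its span with maximal volume, and pad it with zero sequences to obtain $\phi^\star$. By Cramer's rule, every member of the family has coefficients in $[-1,1]$ in this basis. Hence $\theta_t(x)=\Theta_x\phi^\star_t$ with $|z^\top\Theta_xe_k|\le1$ for all $z$ and $k$. This is the required bound on the columns.

Let $\Phi$ consist of all $K$-tuples of sequences that are bounded by $2$, have variation at most $B$, and obey some order-$q$ recurrence with at most $q$ exceptions. Then $V=KB$.

To cover one coordinate, first fix the exceptional times, in at most $(T+1)^q$ ways. Each value of the sequence is then a polynomial of degree at most $T$ in at most $3q$ reals. These are the coefficients, the initial values and the exceptional values.

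Compare each value with each point of a grid of mesh $1/(KT)$ in $[-2,2]$. Warren's theorem, in the form given in [14], says that $m\ge k$ polynomials of degree at most $T$ in $k$ variables have at most $(8eTm/k)^k$ sign patterns. Here $m=T(4KT+1)$. Sequences with the same pattern differ by at most $1/(KT)$. Choose one sequence for each pattern and take $K$-fold products. ∎

## B Navigation: proof of Lemma 2

Put $\delta=1/(20D)$. Consider the disjoint periods from the start of a survey to the next failure. At most $V/\delta=20DV$ of them contain variation exceeding $\delta$. It suffices to show that, for a survey starting at $t_0$, a failure occurs before variation $\delta$ is exceeded with probability at most $1/T$.

Until then, every true row is within $\delta$ of $P_{t_0}$ in $\ell_1$. Apply Azuma's inequality with a union bound over pairs and subsets of $\mathcal S$. With probability at least $1-1/(3T)$, every known empirical row is within $2\delta$ of $P_{t_0}$, and hence within $3\delta$ of each true row.

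Under $P_{t_0}$, Markov's inequality shows that any state can be reached within $2D$ steps with probability at least $1/2$. Changing each row by $\xi$ in $\ell_1$ changes such a probability by at most $D\xi$. While the known rows are accurate, the empirically best policy therefore succeeds with true conditional probability at least
$$\tfrac12-2D\delta-3D\delta=\tfrac14 .$$
This applies to navigation rounds. It also applies to survey rounds, which use only known rows until they succeed.

A Chernoff bound shows that the survey makes every pair known with probability at least $1-1/(3T)$. Each later navigation fails with probability at most $(3/4)^{C\iota}\le1/(3T^2)$. A union bound finishes the proof. ∎

## C Planning: proof of Lemma 3

Drop the index $b$. Write $\theta=(r,P)$, with optimal gain $\rho$ and bias $h^*$. Define
$$e(x)=\|\hat\theta(x)-\theta(x)\|_1,\qquad c(s,x)=\rho-r(x)+\kappa j(s,x),\qquad \partial h(s,x)=Ph(x)-h(s).$$

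**Step 1: three pointwise inequalities.** Since $h^*$ has span at most $D\le\tau$,
$$c\ge\tau j+\partial h^*. \tag{3}$$

Solve (1) for the *true* model with bonus $2\kappa e$. Call the gain $\rho+\Gamma$ and the bias $\psi$. Then
$$2\kappa e-c+\partial\psi\le\Gamma, \tag{4}$$
with equality at the maximizers.

Let $\mu$ be a stationary law of $(s,x)$ under a maximizing policy. Its marginal on $\mathcal X$ is the distribution in the lemma. Every $\partial h$ has mean zero under $\mu$. With $G=\langle\mu,c\rangle$, equality in (4) gives $G+\Gamma=2\Delta$. Inequality (3) gives $G\ge0$. Averaging (4) under a stationary law of the policy that is greedy for $h^*$ gives $\Gamma\ge0$.

Now let $(g,h)$ be the nominal plan. Replacing $\hat\theta$ by $\theta$ changes the term for $x$ in (1) by at most $\kappa e(x)$. Averaging over $\mu$ gives
$$g-\rho\ge\langle\mu,u\rangle-G-\Delta .$$
At the pairs that the plan actually chooses,
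$$g-\rho+c\le\kappa e+u+\partial h. \tag{5}$$

**Step 2: summing along the run.** All sums below are over completed planned steps, with $s$ the state before any navigation. Let $N$ be their number, let $J=\sum j$, and let $\mathsf C=\mathbb E\sum c$.

For any $h$ with values in $[0,\kappa]$, telescoping and optional stopping give
$$\Big|\mathbb E\sum\partial h\Big|\le\kappa+3n\kappa v\le\alpha .$$
The second term accounts for the difference between $P$ and the actual kernels. Thus (3), (4) and (5) yield
$$\mathsf C\ge\tau\,\mathbb EJ-\alpha,\qquad 2\kappa\,\mathbb E\sum e\le\mathsf C+\Gamma\,\mathbb EN+\alpha,$$
$$\big(\langle\mu,u\rangle-G-\Delta\big)\mathbb EN+\mathsf C\le\kappa\,\mathbb E\sum e+\mathbb EU+\alpha .$$
Combine the last two inequalities and use $G+\Gamma/2\le2\Delta$:
$$\big(\langle\mu,u\rangle-3\Delta\big)\mathbb EN+\tfrac12\mathsf C\le\mathbb EU+\tfrac32\alpha. \tag{6}$$

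**Step 3: conclusions.** Navigation takes at most $\tau J+\tau$ steps, including a final unfinished attempt. A planned step has regret at most $\rho-r(x)+(D+1)v$. The expected regret is therefore at most
$$\mathsf C+\alpha\le18n\Delta+2\mathbb EU+4\alpha .$$
It is also at most $3n$. This proves (a).

If $\langle\mu,u\rangle\ge4\Delta$, then (6) and the lower bound on $\mathsf C$ give
$$\Delta\,\mathbb EN+\tfrac\tau2\mathbb EJ\le\mathbb EU+2\alpha .$$
Since $\ell\le N+\tau J+\tau$, part (b) follows. ∎

## D Forecasts: proofs of Lemmas 4 and 5

### D.1 A vector self-normalized bound

Let $\psi_i\in[-2,2]^d$ be predictable, and let $\xi_i$ be vector martingale differences with $\|\xi_i\|_2\le2$. Put
$$\Sigma_i=I+\sum_{l\le i}\psi_l\psi_l^\top,\qquad M_i=\sum_{l\le i}\xi_l\psi_l^\top,\qquad Z_i=\|M_i\Sigma_i^{-1/2}\|_F^2 .$$
With probability at least $1-\delta$, for all $i\le T$,
$$Z_i\le4d\log(1+4T)+8\log(1/\delta). \tag{7}$$

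To prove this, let $a_i=M_{i-1}\Sigma_i^{-1}\psi_i$. The Sherman–Morrison formula gives
$$Z_i\le Z_{i-1}+2\langle\xi_i,a_i\rangle-\|a_i\|_2^2+4\psi_i^\top\Sigma_i^{-1}\psi_i .$$
The last terms sum to at most $4\log\det\Sigma_i$. By Hoeffding's lemma, $\exp\big(\frac18\sum_l(2\langle\xi_l,a_l\rangle-\|a_l\|_2^2)\big)$ is a supermartingale. Ville's inequality gives (7).

### D.2 Proof of Lemma 4

**The claims of $\phi^\circ$ are correct.** A training sample with stamp $t$ was taken at time $t+o$, where $0\le o\le\tau$. Write it as $\Theta_x\phi_t^\circ+\zeta+\xi$, with $\xi$ the noise. Then
$$\|\zeta\|_2\le\|\theta_{t+o}(x)-\theta_t(x)\|_2+1/T .$$
Each one-step change affects at most $\tau$ stamps, and $\mathcal Y$ has diameter at most $\sqrt3$. Hence $\sum\|\zeta\|_2^2\le4\tau V+2$.

The ridge formula gives, for every vector $f$,
$$\|(\hat\Theta-\Theta_x)f\|_2\le\|f\|_{\Sigma^{-1}}\Big(\sqrt Z+\sqrt{4\tau V+2}+\|\Theta_x\|_F\Big).$$
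Since $\|\Theta_x\|_F^2\le K$, (7) bounds the bracket by $\sqrt{\beta_0}$ for all pairs, with probability $1-O(1/T)$. Projection onto $\mathcal Y$ does not increase distances to points of $\mathcal Y$. So $\theta_t(x)\in\mathcal B_b^{\phi^\circ}(x)$ for every $t$ in block $b$.

**The audit fit is accurate.** Let $(\tilde\Theta,\tilde\psi)$ be the minimizer, and put
$$R^2=\sum_i\|\tilde\Theta\tilde\psi_{t_i}-\Theta_x\phi^\circ_{t_i}\|_2^2+\|\tilde\Theta\|_F^2+\|\Theta_x\|_F^2 .$$
Compare its objective with that of $(\Theta_x,\phi^\circ)$ and apply Cauchy–Schwarz. This gives $R^2\le2R(\sqrt Z+1)+2K$, where $Z$ uses the $2K$ features $(\tilde\psi,\phi^\circ)$.

Apply (7) with a union bound over $\tilde\psi\in\Phi_0$, pairs and epochs. With probability $1-O(1/T)$, at all times,
$$\sum_i\|\tilde\theta_i-\theta_{t_i}(x)\|_2^2\le\beta_1. \tag{8}$$
Together with the first part, this shows that $\phi^\circ$ is never refuted.

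**Many candidates share each excess error.** Let $d=\|\hat\theta_b(x)-\theta_b(x)\|_2$. Suppose more than half of the confident centers were within some $r<d/3$ of $\theta_b(x)$. A ball of radius $2r$ around any of them would contain a majority. So would the ball of radius $2r$ around $\hat\theta_b(x)$, by its definition. Two majorities intersect, giving $d\le3r$, a contradiction.

Thus at least a quarter of $\mathcal C$ is confident and has its center at distance at least $d/3$. For these candidates,
$$\operatorname{dist}\big(\theta_t(x),\mathcal B_b^\phi(x)\big)\ge\epsilon_b(x)\qquad\text{throughout block }b .$$

Give audit sample $i$ weight $\epsilon_{b_i}(x)^2$. For each candidate, consider the fraction of the weight on which this inequality holds. These fractions lie in $[0,1]$ and average at least $1/4$. So at least one eighth of them are at least $1/8$.

If the total weight exceeds $32\beta_1$, each such candidate has total squared distance from the truth above $4\beta_1$. By (8) and the triangle inequality, it is refuted. ∎

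### D.3 Proof of Lemma 5

Fix a candidate. Call $(b,x)$ *doubling* if $\det\Sigma$ for $x$ more than doubles during block $b$. There are $O(XK\iota)$ such cases. Each contributes at most $2n$ to the sum of the candidate's radii over training samples.

In any other case, use $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$. Summing over the stamps of $x$ in block $b$ gives
$$\sum_t\|\phi_t\|^2_{\Sigma_b^{-1}}\le2\log\frac{\det\Sigma_{b+1}}{\det\Sigma_b}.$$
These quantities total $O(XK\iota)$. By Cauchy–Schwarz and the choice of $t^*$, the candidate's radii over any $T'$ training samples sum to at most
$$C\Big(\sqrt{\beta_0XK\iota\,T'}+nXK\iota+nV\Big).$$

A median radius is at most twice the mean radius. So the same bound holds for $w_b$ while $\mathcal C$ is unchanged. Each deletion shrinks $\mathcal C$ by a factor at most $7/8$, so there are at most $8L+1$ such stretches. Sum over them using Cauchy–Schwarz. ∎

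## E Secret audits: proof of Lemma 6

Fix an epoch and condition on the history before $\sigma$ is drawn. Let $M(x)$ be the sum of $m_b(x)$ over all blocks of the epoch except its last.

**Step 1: no pair has much mass relative to its rank.** Let $I_b(x)$ indicate that $(x,k_b(x))$ is drawn and that the quota is filled or a navigation fails. When $m_b(x)>0$, this has probability at least $1/(C\iota^2\sigma(x))$, given $\sigma$ and the past.

For adapted $Y_b\in[0,1]$, with probability at least $1-\delta$, every partial sum satisfies
$$\sum\mathbb E[Y_b\mid\text{past}]\le2\sum Y_b+2\log(1/\delta).$$
This follows from $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ and Ville's inequality. Apply it to $Y_b=m_b(x)I_b(x)$ with $\delta=1/(XT^2)$.

Before the last block there is no failure and no deletion. On the event of Lemma 4, we therefore have $\sum Y_b\le32\beta_1$. Consequently,
$$M(x)<\beta_2\,\sigma(x)\quad\text{for all }x,\qquad \beta_2=C\iota^2\beta_1. \tag{9}$$

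**Step 2: fixed masses rarely satisfy (9).** Suppose $M$ does not depend on $\sigma$, and put $l_x=\lfloor M(x)/\beta_2\rfloor$. Event (9) requires $\sigma(x)>l_x$ for all $x$.

Reveal the ranks in decreasing order of $l_x$. Given that the earlier constraints hold, the $i$-th holds with probability
$$\frac{(X-l_x-i+1)_+}{X-i+1}\le e^{-l_x/X}.$$
Hence
$$\Pr\big[(9)\big]\le\exp\Big(1-\frac{\sum_xM(x)}{\beta_2X}\Big). \tag{10}$$

**Step 3: describing the dependence on $\sigma$.** Within the epoch, the coarse model, the candidate set and the block times are fixed. Each training run starts at $s_\circ$, and its policy is determined by the earlier transcripts. Its law depends on the rest of the past only through its delay $o_b\in\{0,\dots,\tau\}$.

Couple the runs with delays $o$ and $0$ step by step. Their transcripts are at total variation distance at most
$$\sum_{i<n}\max_x\|\theta_{t_b+i+o}(x)-\theta_{t_b+i}(x)\|_1\le\tau v_b .$$

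We may therefore generate the transcripts from independent seeds $\omega_b$, independent of $\sigma$, as follows. Given the earlier transcripts, $\omega_b$ specifies one transcript for every possible delay. Each is maximally coupled to the one for delay zero. The algorithm receives the transcript for its actual delay.

Call a block *exceptional* if that transcript differs from the one for delay zero. This has conditional probability at most $\tau v_b$. Over all epochs, the expected number of exceptional blocks is at most $\tau V$.

**Step 4: a union bound over descriptions.** Fix all the seeds. Any list of pairs $(b,o)$ defines a virtual sequence of transcripts: use delay $o$ in the listed blocks and delay zero elsewhere, and ignore the rule for ending the epoch. Together with a final block index, the list determines a vector $M$ that does not depend on $\sigma$. The actual vector arises from the actual list of exceptional blocks.

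There are at most $T^{2f+1}$ descriptions whose list has length $f$. Apply (10) to each of them. With probability at least $1-T^{-2}$, every description that satisfies (9) also satisfies
$$\sum_xM(x)\le C\beta_2X\iota\,(f+1).$$

**Step 5: summing over epochs.** The last block of an epoch has mass at most $X$. Every epoch but the last ends with a deletion or a failure. By Lemma 2, the expected number of epochs is $O(L+DV)$.

The excluded events have total probability $O(1/T)$, and the total mass never exceeds $XT$. Therefore
$$\mathbb E\sum_{b,x}m_b(x)\le C\beta_2X\iota\,(L+DV+\tau V)=\widetilde O\big(XL(L+DV)\big).\qquad∎$$

## F Full regret proof

### F.1 Proof of Lemma 7

Let $p_b$ be the conditional probability of a failure in block $b$. The audit collects bonus at most $\kappa$. Applying Lemma 3(a) to the three runs bounds the expected regret of the block by
$$C\big(n\bar\Delta_b+\alpha_b+\kappa\gamma\,\mathbb EW_b+np_b\big).$$
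It remains to bound $n\bar\Delta_b$. We distinguish three cases and set $m_b=0$ in the first two.

**Case 1: $n\bar\Delta_b\le8\alpha_b$.** Nothing more is needed.

**Case 2: $\kappa\gamma\langle\mu_b,w_b\rangle\ge\Delta_b/2$.** The training bonus satisfies the condition of Lemma 3(b). The training run lasts $n$ steps unless a navigation fails. Thus
$$n\bar\Delta_b\le8\kappa\gamma\,\mathbb EW_b+3\alpha_b+np_b .$$

**Case 3: neither holds.** Now $\kappa\gamma v_b\le\alpha_b/(3n)<\Delta_b/24$, so (2) gives
$$\kappa\gamma\langle\mu_b,\epsilon_b\rangle\ge\Delta_b/4 .$$
Let $k_b(x)$ be the largest power of two not exceeding $\max\{1,\kappa\mu_b(x)/(4\Delta_b)\}$. Put $m_b(x)=k_b(x)\epsilon_b(x)^2$.

These quantities depend only on the current forecasts and the true MDPs. We have $k_b(x)\le n$ because $\Delta_b>8\kappa/n$. We have $m_b(x)\le1$ because $\epsilon_b\le1$ and $\kappa\mu_b(x)\epsilon_b(x)\le\Delta_b$.

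A quota of one is filled unless a navigation fails. For a larger quota, the audit bonus has $\mu_b$-mean $\kappa\mu_b(x)/k_b(x)\ge4\Delta_b$. Lemma 3(b) then gives
$$\mathbb E\ell\le4\alpha_b/\bar\Delta_b<n/2 .$$
With probability at least $1/2$, the audit therefore ends before its deadline, either by filling its quota or by a failure. The family is auditable.

Finally, Jensen's inequality gives
$$\sum_xm_b(x)\ge\frac{\kappa}{8\Delta_b}\langle\mu_b,\epsilon_b\rangle^2\ge\frac{\Delta_b}{128\kappa\gamma^2}.$$
So $n\bar\Delta_b\le128\,n\kappa\gamma^2\sum_xm_b(x)$. ∎

### F.2 Proof of Theorem 1

Recall that $\kappa=\widetilde O(D)$ and $\gamma=O(\sqrt S)$. Sum Lemma 7 over blocks.

1. The terms $\alpha_b$ contribute $\widetilde O(DT/n+nD\sqrt S\,V)$.
2. By Lemma 5, the widths contribute $\widetilde O\big(DS\sqrt{AT\,KL(K+DV)}+nD\sqrt S\,L(XK+V)\big)$.
3. By Lemma 6, the masses contribute $\widetilde O\big(nDS^2AL(L+DV)\big)$.
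4. By Lemma 2, failures and the final partial block contribute $O(n(1+DV))$.
5. By Lemma 2, surveys contribute $\widetilde O(D^3S^2A(1+DV))$.

By Lemma 4, the event that $\mathcal C$ becomes empty contributes $O(1)$.

Since $K\le L$, item 3 dominates every other term proportional to $n$. Our choice of $n$ balances it against $DT/n$, giving $\widetilde O(DS\sqrt{AT\,L(L+DV)})$. Adding items 2 and 5 proves the theorem. ∎

## G Lower bounds

### G.1 Proof of Proposition 1

Let $m=\lceil\sqrt{2T/B}\rceil$, so that $2\le m\le T$. There are two states and two deterministic actions, *stay* and *switch*. Switching earns zero. Staying earns $\frac12\pm\frac1{2m}\sin(\pi t/m)$, with opposite signs in the two states. The variation is at most $\pi T/(2m^2)\le B$.

Over any interval, $|\sum_t\sin(\pi t/m)|\le1/\sin(\pi/2m)\le m$. Relative to earning $1/2$ per step, each stay in a state gains at most $1/2$ and each switch loses $1/2$. The total reward is thus at most $(T+1)/2$.

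The benchmark is
$$\frac T2+\frac1{2m}\sum_t|\sin(\pi t/m)|\ge\frac T2+\frac14\lfloor T/m\rfloor .$$
Subtracting proves the claim. ∎

### G.2 Proof of Theorem 2

This subsection has its own notation. We give each arm a known set of affordable times, and hide one good time slot within that set.

**Step 1: many short exponential sums with separate peaks.** Fix a large integer $c$, and let $d\to\infty$. Put $b=d^c$ and $m=4db^2$. Choose distinct primes $m_1,\dots,m_d\in[m,2m]$, and let $Q=\prod_im_i$. Identify $k\in\mathbb Z_Q$ with its residues $(k_1,\dots,k_d)$.

Define $W(k)=\sum_iW_i(k_i)$, where
$$W_i(z)=\begin{cases}\lfloor4dmz^2/m_i\rfloor,&0\le z<b,\\ 4d^2b^2,&b\le z<m_i.\end{cases}$$
Then $W<4d^2b^2$ exactly on the box $\{0,\dots,b-1\}^d$. Some level set $Z=\{W=w_0\}$ in this box has size $N\ge b^d/(4d^2b^2)$.

The function $F=(W-w_0)^2$ vanishes on $Z$ and lies in $[1,16d^6b^4]$ elsewhere. It is a sum of at most $(2dm)^2$ complex exponentials in $k$.

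For $u\in Z$, let $\lambda_u(k)=\sum_iu_i(k_i-u_i)/m_i$. Modulo one, this is an affine function of $k$. For $z\in Z\setminus\{u\}$,
$$2\lambda_u(z)=\sum_i\frac{z_i^2-u_i^2}{m_i}-\sum_i\frac{(z_i-u_i)^2}{m_i}.$$
The first sum has absolute value at most $1/(4m)$. The second lies in $[1/(2m),1/4]$. Hence $1/(8m)\le|\lambda_u(z)|\le1/4$.

Set $M=\lceil8m^2\log N\rceil$ and $g_u=\cos^{2M}(\pi\lambda_u)$. This is a sum of at most $2M+1$ exponentials, and
$$0\le g_u\le1,\qquad g_u(u)=1,\qquad g_u\le1/N\ \text{ on }Z\setminus\{u\}.$$

**Step 2: an idealized bandit.** The translates $a+Z$, for $a\in\{0,b,\dots,m-b\}^d$, are disjoint. There are $G=(4db)^d$ of them. Create $N$ arms for each translate and one arm of constant mean $1/2$, so that $A=GN+1$. As $d\to\infty$,
$$Q=A^{1+o(1)},\qquad N=A^{c/(2c+1)+o(1)},\qquad \max F=A^{o(1)}. \tag{11}$$

Index time from zero and put $y=t/\lfloor T/Q\rfloor$. Call $k=\lfloor y\rfloor$ the slot. Let
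$$\Lambda=\lceil8\log T\rceil,\qquad \chi_t=e^{-\pi\Lambda(y-k-1/2)^2}.$$
Each complete slot has the same total weight $n_0=\sum\chi_t\ge T/(CQ\sqrt\Lambda)$. Put $\varepsilon=\frac1{64}\sqrt{N/n_0}$.

Give each nonconstant arm $j$ an independent uniform $u_j\in Z$. If the arm belongs to translate $a$, its mean is
$$\tfrac12+\varepsilon\chi_tf_j(k),\qquad f_j(k)=g_{u_j}(k-a)-NF(k-a).$$
By (11), the variation budget is
$$O(Q\varepsilon N\max F)\le A^{9/4+o(1)}\Lambda^{1/4}/\sqrt T .$$
For $T\ge A^5$ and large $d$, this is below $1/4$, and all means lie in $[1/4,3/4]$.

**Step 3: its regret.** Per-step regret is nonnegative, so it suffices to count the first $Q$ slots. Measure rewards relative to $1/2$, in units of $\varepsilon$, and count each pull with weight $\chi_t$.

Each slot in a translate is the peak of some arm with probability at least $1-1/e$. The benchmark therefore gains at least $0.6\,GNn_0$ in expectation.

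For arm $j$, let $I_j$, $O_j$ and $H_j$ count its pulls inside its translate, outside it, and at its peak. Its gain is at most
$$H_j+I_j/N-(N-1)O_j .$$
Moreover, $H_j\le n_0$ and $\sum_jI_j\le GNn_0$.

Stop counting for arm $j$ once $I_j\ge8n_0$ or $O_j\ge n_0/(N-1)$. Let $H_j'$ be the stopped peak count. In the second case the penalty cancels all gain at the peak. Hence
$$H_j-(N-1)O_j\le H_j'+n_0\mathbf 1\{I_j\ge8n_0\}.$$
The learner's total gain is thus at most $\sum_jH_j'+GNn_0(1/8+1/N)$.

Fix the other arms, and compare with the environment in which $g_{u_j}$ is removed from arm $j$. One pull contributes at most $6\varepsilon^2\chi_tg_{u_j}(k-a)$ to the KL divergence from this null environment to the actual one.

Since $n_0\ge2N$ for large $d$, the stopped counts satisfy $I_j\le9n_0$ and $O_j\le2n_0/N$. Inside the translate, the average of $g_u$ over $u$ is at most $2/N$. The divergence of the stopped histories, averaged over $u_j$, is therefore at most
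$$120\varepsilon^2n_0/N=120/64^2 .$$
Under the null, the average of $\mathbb EH_j'$ over $u_j$ is at most $9n_0/N$. Pinsker's and Jensen's inequalities give $\mathbb EH_j'\le n_0(9/N+1/8)$.

For $N\ge100$, the expected regret is consequently at least
$$\tfrac14\varepsilon GNn_0\ \ge\ A^{\frac12+\frac{c}{4c+2}-o(1)}\,\frac{\sqrt T}{(\log T)^{1/4}}. \tag{12}$$

**Step 4: exact recurrences.** Extend $f_j$ periodically. For $\xi\in[0,1)$, Poisson summation gives
$$\sum_{k\in\mathbb Z}e^{2\pi i\xi k}e^{-\pi\Lambda(y-k-1/2)^2}=\Lambda^{-1/2}\sum_{l\in\mathbb Z}e^{-\pi(\xi+l)^2/\Lambda}e^{2\pi i(\xi+l)(y-1/2)}.$$
Apply this to every exponential in $f_j$. Keep only $k=\lfloor y\rfloor$ on the left and $|l|\le\Lambda$ on the right, and take real parts. This changes each mean by $O(Qe^{-\pi\Lambda/4})\le T^{-3}$.

Each new mean is a real sum of $O(\Lambda(d^2m^2+M))$ exponentials in $t$, so it obeys a real recurrence of that order. Since $d\le\log T$, the order is at most $(\log T)^{C_\eta}$.

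The perturbation keeps $B\le1$. It changes the law of the history by at most $T^{-2}$ in total variation, and the expected regret by $O(1/T)$. Choose $c$ so that $c/(4c+2)>1/4-\eta$. Then (12) proves the theorem for some realization of the peaks. ∎

## H Limitations

1. **Remaining polynomial gaps.** Our bound has $S$ where the stationary lower bound has $\sqrt S$. We do not claim that the powers of $K$, $q$ and $D$ are optimal, or that $\sqrt B$ must multiply $S\sqrt A$.
2. **Computation.** Given $\Phi_0$, the algorithm solves least-squares and planning problems whose number is polynomial in $|\Phi_0|$, $S$, $A$ and $T$. For recurrences, $|\Phi_0|=T^{O(Kq)}$.
3. **Modeling.** The bounds $D,B,K,q$ must be known. Assumption 1 permits a bounded number of shocks, but not fresh noise in the factors at every step.
4. **Unshared recurrences.** We do not know whether $3/4$ is the optimal exponent in Theorem 2.
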